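# A Staircase Law for the Signature of Tight Frames of Redundancy Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The signature of an $N\times L$ dictionary is the fraction of its $K$-column subsets that are linearly dependent. Elad showed that it is also the probability that a random $K$-sparse representation is not a sparsest one, and asked for better bounds on it. We study its worst case over real unit-norm tight frames of fixed redundancy $L/N\in(1,2)$ and Spark at least $\sigma$. Let $m=\lceil L/(L-N)\rceil$, $m\le\sigma\le N$, and $K_*=L^{1-1/m}\sigma^{1/m}$. We prove that the signature is at most $(CK/K_*)^\sigma$, where $C$ depends only on the redundancy. We also construct tight frames of Spark exactly $\sigma$ whose signature tends to one when $K/K_*\to\infty$. The exponent of the worst-case threshold is therefore a step function of the redundancy, with jumps at $3/2,4/3,5/4,\dots$. For fixed $\sigma$ we find the worst-case signature below the threshold up to a constant factor. At the jumps, if $\sigma\to\infty$ and $\sigma=o(L)$, the worst-case threshold is $(1+o(1))K_*$. The main tool is a bound on the number of minimal dependent sets, whose exponent improves that of the contraction method between the jumps.

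**Keywords:** Sparse representation, Spark, Signature, Tight frames, Matroids.

## 1 Introduction

### 1.1 General – The Spark and the Signature

Let $\mathbf D\in\mathbb R^{N\times L}$, $N<L$, be a dictionary, whose columns we call atoms. Its Spark is the size of the smallest dependent set of atoms. A representation $\alpha$ with fewer than $\mathrm{Spark}(\mathbf D)/2$ non-zeros is always the unique sparsest representation of $\mathbf D\alpha$ [2].

Elad [1] considered random representations, with a uniformly chosen support of size $K$ and independent Gaussian values on it. He defined the *signature* $\mathrm{Sig}_{\mathbf D}(K)$ as the fraction of $K$-sets of atoms that are dependent, and showed that it equals the probability that a sparser representation exists.

### 1.2 What the Spark Alone Guarantees

The appendix of [1] bounds the signature in terms of $N$, $L$ and the Spark $\sigma$, using an inequality of Björner [3]. It asks for better bounds that use more information about the atoms.

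More information is indeed necessary. Björner's bound is attained by the direct sum of an identity matrix and a generic $(\sigma-1)\times(L-N+\sigma-1)$ matrix. At fixed redundancy, random supports in this dictionary become dependent at $K=O(\sigma)$.

That dictionary crowds many atoms into a small subspace. The standard way to exclude this is to require a *unit-norm tight frame*: the atoms have norm one and $\mathbf D\mathbf D^T=\rho\mathbf I$, where $\rho=L/N$ is the redundancy. We ask how far beyond the Spark the guarantee of [1] then extends.

### 1.3 Behavior of Tight Frames

We treat $1<\rho<2$. Throughout the paper we write

$$\frac{\rho}{\rho-1}=k+\eta,\qquad m=k+1,\qquad K_*=L^{1-1/m}\sigma^{1/m},\tag{1}$$

where $k\ge2$ is an integer and $0<\eta\le1$. For fixed $\rho$, the worst-case threshold over frames of Spark at least $\sigma$ turns out to have order $K_*$:

| Redundancy | $m$ | Order of the threshold |
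|---|---|---|
| $3/2\le\rho<2$ | 3 | $L^{2/3}\sigma^{1/3}$ |
| $4/3\le\rho<3/2$ | 4 | $L^{3/4}\sigma^{1/4}$ |
| $5/4\le\rho<4/3$ | 5 | $L^{4/5}\sigma^{1/5}$ |

Thus raising the redundancy from $1.5$ to $1.99$ costs only a constant factor, while raising it from $1.49$ to $1.5$ costs a power of $L/\sigma$.

Our bounds also describe the signature below the threshold. Suppose $\sigma\le N$ is a multiple of $m$ and $\sigma\le K\le K_*$. Theorems 3 and 4 give

$$\Big(\frac{K}{7K_*}\Big)^{\sigma}\le\max_{\mathbf D}\mathrm{Sig}_{\mathbf D}(K)\le\Big(\frac{8\lambda K}{K_*}\Big)^{\sigma},\qquad\lambda=\eta^{-1/(km)},\tag{2}$$

where the maximum is over $N\times L$ unit-norm tight frames of Spark at least $\sigma$.

### 1.4 This Work and Prior Art

Much larger supports are allowed when the dictionary is incoherent. Tropp obtained uniqueness at cardinalities nearly proportional to $N$ for incoherent tight frames [5], and independence at proportional cardinalities for spikes and sines [4]. Chen et al. [6] proved that Basis Pursuit has the Gaussian phase transition for unit-norm tight frames of fixed redundancy and coherence $O(N^{-1/2})$. We make no assumption on coherence.

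The closest earlier work that we know of comes from combinatorial optimization. In its language, $k+\eta$ is the *strength* of the dual matroid of $\mathbf D$. The contraction method counts small cuts in graphs [7], and has been extended to matroids, submodular functions and linear codes [8, 10, 11]. See [13] for recent work relating strength to the smallest cut of a matroid.

In our setting, contraction bounds the number of minimal dependent sets of fixed size $w$ by $O(L^{w/(k+\eta)})$. For bounded Spark this guarantees independence up to $K\approx L^{1/\rho}$. We show that the strength can be rounded up to the next integer, and that the exact exponent is $\lfloor w/m\rfloor$. At $\rho=1.9$, for example, the guarantee improves from about $L^{0.526}$ to the optimal $L^{2/3}$. Karger's bound for graphs [9] also contains a floor, but it rounds the exponent and not the strength.

Several of our tools are borrowed:

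- The functions $\psi_j$ below belong to the theory of principal partitions [14].
- Counting cuts by following a random process conditioned on the survival of one cut appears in [12]. Our disjoint-events arguments are of the kind used for Bollobás's set-pair inequality [15].
- Sampling along disjoint bases is used in [8].
- The nested random sets in the Appendix are a form of pinning [16].

The new ingredient is a chain of inequalities that links the functions $\psi_j$ through their integrality.

### 1.5 This Paper

Section 2 gives two examples that suggest the staircase. Section 3 proves the bounds and constructs the frames that attain them. Section 4 translates the results to codes and networks, and Section 5 concludes.

## 2 Two Motivating Examples

Call a minimal dependent set of atoms a *circuit*.

**First example.** Take $N/2$ orthogonal planes, and place in each of them three unit vectors at angles of $120^\circ$. This is a tight frame with $\rho=3/2$, and its circuits are the $L/3$ triples. A random support contains about $(L/3)(K/L)^3$ of them, so dependence appears at $K\approx L^{2/3}$.

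At $\rho=2$, the frame $[\mathbf I,\mathbf I]$ has dependent pairs and fails at $K\approx L^{1/2}$. One might expect intermediate redundancies to give intermediate exponents.

**Second example.** To imitate $[\mathbf I,\mathbf I]$ at a lower redundancy, take independent vectors $v,u_1,\dots,u_h$, with $h\ge3$, and form the $h$ pairs $\{u_i,u_i+v\}$. A direct sum of copies of this system has redundancy $2h/(h+1)$, which is close to two for large $h$. It can be made tight by fact (F1) below.

Its circuits are the unions of two pairs from the same copy, and there are $L(h-1)/4$ of them. For fixed $h$, dependence therefore requires $K$ of order at least $L^{3/4}$, which is later than in the first example. We shall see that no unit-norm tight frame of fixed redundancy below two fails earlier than order $L^{2/3}$.

## 3 Theoretical Study of the Worst-Case Signature

In this section each theorem is stated after the argument that proves it.

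### 3.1 Preliminaries

Let $E$ be the set of $L$ atoms. The *nullity* of $A\subseteq E$ is $\nu(A)=|A|-\operatorname{rank}\mathbf D_A$. It is integer-valued, non-decreasing and supermodular:

$$\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B).$$

If the atoms have norm one and $\|\mathbf D\|_2^2\le\rho$, then $|A|=\|\mathbf D_A\|_F^2\le\rho\operatorname{rank}\mathbf D_A$. Equivalently,

$$|A|\ge(k+\eta)\,\nu(A)\qquad\text{for all }A\subseteq E.\tag{3}$$

Our upper bounds use only (3), so they also apply to dictionaries that are not tight. Note that (3) forces $\mathrm{Spark}(\mathbf D)\ge m\ge3$.

We recall the link to uniqueness from [1]. A representation on a dependent support can be shortened. If the support $S$ is independent, the random signal almost surely avoids each of the finitely many spans of atoms that do not contain $\operatorname{span}S$. Hence no sparser representation exists. If in addition $\operatorname{span}S$ contains no further atom, no equally sparse alternative exists either.

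The signature is non-decreasing in $K$, because random supports of different sizes can be taken to be nested.

We use three known facts.

- **(F1) Radial isotropic position** [17, 18]. Suppose that $d_1,\dots,d_L\in\mathbb R^N$ are non-zero, and that every subspace of dimension $0<j<N$ contains fewer than $jL/N$ of them. Then there is an invertible $\mathbf T$ such that the vectors $\mathbf Td_i/\|\mathbf Td_i\|$ form a tight frame.
- **(F2) Matroid union** [19]. In a matroid on $S$ with rank function $r$, the largest total size of $m$ disjoint independent sets is $\min_{A\subseteq S}\big(|A|+m\,r(S\setminus A)\big)$.
- **(F3) Efron–Stein inequality** [20]. If $S$ contains each atom independently with probability $p$, then $\operatorname{Var}\psi(S)\le p(1-p)\sum_e\mathbb E[\psi(S+e)-\psi(S-e)]^2$ for every set function $\psi$.

### 3.2 Part 1: Upper Bounds

#### 3.2.1 The Nullity of a Random Support

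Put $a_j=kj+1$ and $J=\lceil1/\eta\rceil$. For $0\le j\le J$ define

$$\psi_j(S)=\max_{A\subseteq S}\big(a_j\nu(A)-j|A|\big).$$

These functions are non-negative, non-decreasing and integer-valued, and $\psi_0=\nu$. By (3), $a_j\nu(A)-j|A|\le(1-j\eta)\nu(A)$. Therefore

$$\psi_J=0,\qquad\psi_j(E)\le(1-\eta)^j\nu(E),\tag{4}$$

with the convention $0^0=1$.

Fix $S$ and $1\le j\le J$. By supermodularity, the maximizers in the definition of $\psi_{j-1}(S)$ are closed under intersection. Let $A$ be the smallest one. Deleting any $e\in A$ from $S$ destroys every maximizer, so by integrality it lowers $\psi_{j-1}$ by at least one. Since $ja_{j-1}-(j-1)a_j=1$, the number of these atoms is

$$\begin{aligned}|A|&=a_j\big(a_{j-1}\nu(A)-(j-1)|A|\big)-a_{j-1}\big(a_j\nu(A)-j|A|\big)\\&\ge a_j\psi_{j-1}(S)-a_{j-1}\psi_j(S).\end{aligned}\tag{5}$$

Now fix a set $Z$ of $w\ge0$ atoms. Let $S_p$ contain $Z$, and contain every other atom independently with probability $p$. Put $f_j(p)=\mathbb E\psi_j(S_p)$. Differentiating this polynomial gives

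$$pf_j'(p)=\mathbb E\sum_{e\in S_p\setminus Z}\big[\psi_j(S_p)-\psi_j(S_p-e)\big].$$

At most $w$ of the atoms counted in (5) lie in $Z$, so

$$pf_{j-1}'\ge a_jf_{j-1}-a_{j-1}f_j-w,\qquad1\le j\le J.\tag{6}$$

To remove the last term, set $g_j=\max\{0,\ f_j-w(J-j)/a_J\}$, and note that $a_j(J-j+1)-a_{j-1}(J-j)=a_J$. Then $g_J=0$, and for all but finitely many $p$,

$$pg_{j-1}'\ge a_jg_{j-1}-a_{j-1}g_j.\tag{7}$$

Where $g_{j-1}>0$, this follows from (6). On an interval where $g_{j-1}=0$, the right side is non-positive.

We combine these inequalities using the Taylor coefficients $\gamma_j$ of $(1-z)^{-1/k}$. They are positive, with $\gamma_0=1$ and $kj\gamma_j=a_{j-1}\gamma_{j-1}$. Let $G=\sum_{j<J}\gamma_jg_j$. Since $a_{j+1}-kj=m$, inequality (7) gives

$$pG'\ge a_1g_0+\sum_{j=1}^{J-1}\big(a_{j+1}\gamma_j-a_{j-1}\gamma_{j-1}\big)g_j=mG.$$

So the continuous function $G(p)/p^m$ is non-decreasing on $(0,1]$. By (4),

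$$G(1)\le\nu(E)\sum_{j\ge0}\gamma_j(1-\eta)^j=\eta^{-1/k}\nu(E).$$

Finally, $f_0\le G+wJ/a_J\le G+w/k$. We have proved the following.

**Theorem 1 (Nullity).** *Let $\mathbf D$ satisfy (3). Let $S_p$ contain $w$ prescribed atoms, and every other atom independently with probability $p$. Then*

$$\mathbb E\,\nu(S_p)\le\eta^{-1/k}\,\nu(E)\,p^m+w/k.$$

#### 3.2.2 Counting Circuits

Let $C_w$ be the number of circuits of size $w$, where $1\le w\le L$. Put $q=(\eta^{1/k}w/L)^{1/m}\le1$. Form $S$ by taking each atom independently with probability $q$. Then form $S'$ by keeping each atom of $S$ independently with probability $1/2$.

Fix a circuit $Z$ of size $w$. It lies in $S$ with probability $q^w$. Since $\nu(E)\le L/k$ and $k\ge2$, Theorem 1 gives

$$\mathbb E[\nu(S)\mid Z\subseteq S]\le2w/k\le w.$$

Given $S\supseteq Z$, choose $e\in Z$ and extend $Z-e$ to a maximal independent subset $B$ of $S$. The only circuit in $B+e$ is $Z$, and $S\setminus(B+e)$ has $\nu(S)-1$ atoms. If the second stage keeps $Z$ and drops those atoms, then $Z$ is the only circuit in $S'$. This has probability at least $2^{-w-\nu(S)}$.

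By Jensen's inequality, $Z$ is the only circuit in $S'$ with probability at least $q^w4^{-w}$. These events are disjoint for different $Z$, so $C_w\le(4/q)^w$.

**Theorem 2 (Circuits).** *If $\mathbf D$ satisfies (3), then for every $w\ge1$,*

$$C_w\le(4\lambda)^w\,(L/w)^{w/m},\qquad\lambda=\eta^{-1/(km)}.$$

#### 3.2.3 The Signature and Uniqueness

Put $p=K/L$ and $y=8\lambda K/K_*$. We may assume $y\le1$, since otherwise the bounds below are trivial. A uniform $K$-set contains $w$ given atoms with probability at most $p^w$. For $w\ge\sigma$, Theorem 2 gives $C_wp^w\le(y/2)^w$. Hence

$$\Pr\{\text{the support contains a circuit of size at least }\sigma\}\le y^\sigma.\tag{8}$$

If the support is dependent or spans a further atom, it contains all but at most one atom of some circuit. When all circuits have size at least $\sigma\ge3$, this has probability at most

$$\sum_{w\ge\sigma}wC_wp^{w-1}\le\frac{y^\sigma}p\sum_{w\ge3}w2^{-w}=\frac{y^\sigma}p.$$

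**Theorem 3 (Signature, any Spark).** *Let $\mathbf D$ satisfy (3), as every unit-norm tight frame of redundancy $\rho\in(1,2)$ does. Let $m\le\sigma\le\mathrm{Spark}(\mathbf D)$ and $1\le K\le L$. Then:*

1. *$\mathrm{Sig}_{\mathbf D}(K)\le(8\lambda K/K_*)^\sigma$.*
2. *A random representation of cardinality $K$ has an alternative of cardinality at most $K$ with probability at most $(L/K)(8\lambda K/K_*)^\sigma$.*

If $\sigma\ge\log_2L$, the second bound is at most $(16\lambda K/K_*)^\sigma$. In that range, equally sparse alternatives are also unlikely up to order $K_*$.

### 3.3 Part 2: Frames That Attain the Bounds

#### 3.3.1 The Construction

Let $N<L<2N$, $\rho=L/N$ and $m\le\sigma\le N$. Write $\sigma=ms+r$ with $0\le r<m$. We modify the first example so that each block of atoms sums to a vector in a small common subspace, rather than to zero. In matroid terms this is a lift of a direct sum of circuits.

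Fix a subspace $W\subset\mathbb R^N$ of dimension $t=s+r-1$. Choose the following atoms generically:

- $r$ *special* atoms in $W$;
- $b=\lfloor(L-r)/m\rfloor\ge s$ *blocks* of $m$ atoms, subject only to the sum of each block lying in $W$;
- the remaining atoms, without constraint.

Suppose $A$ contains $\beta$ complete blocks and $r'$ special atoms. Replace one atom of each complete block by the block's sum. This does not change the span. It leaves $\beta+r'$ generic vectors of $W$ and $|A|-\beta-r'$ generic vectors of $\mathbb R^N$, because the sum of a block and any $m-1$ of its atoms can be chosen freely. Therefore

$$\nu(A)=\max\{0,\ |A|-N,\ \beta+r'-t\}.\tag{9}$$

A smallest dependent set consists of the $r$ special atoms and $s$ blocks, so the Spark is $\sigma$. Since $b\le L/m\le L-N$, we have $\nu(E)=L-N$, and the atoms span $\mathbb R^N$.

To apply (F1), it suffices to check that $\nu(A)<(1-N/L)|A|$ for every non-empty proper subset $A$. This is clear for the first two terms in (9). For the third,

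$$\beta+r'-t=\beta-(s-1)-(r-r')\le\frac{|A|-r'}m\le\Big(1-\frac NL\Big)|A|.$$

Equality throughout requires $s=1$, $r=0$ and $L=m(L-N)$. Outside that case, (F1) gives a unit-norm tight frame with the same nullity function. In that case, the orthogonal sum of $L-N$ regular simplices, each with $m$ unit vectors in $\mathbb R^{m-1}$, is a tight frame satisfying (9).

#### 3.3.2 Its Signature

Let $\sigma\le K\le K_*$ and $p=K/L$. Let $X$ count the circuits in the random support that consist of the special atoms and $s$ blocks. A given $\sigma$-set lies in the support with probability at least $p^\sigma\sigma!/\sigma^\sigma\ge(p/e)^\sigma$. Also $b/s\ge(L-r)/(2(\sigma-r))\ge L/(2\sigma)$. Hence

$$\mathbb EX\ge\binom bs(p/e)^\sigma\ge\Big(\frac L{2\sigma}\Big)^s(p/e)^\sigma.$$

Condition on the presence of one such circuit, and classify the others by their number $j$ of new blocks. Since $bp^m\le\sigma/m$, symmetry gives

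$$\frac{\mathbb EX^2}{\mathbb EX}\le\sum_j\binom sj\binom bjp^{mj}\le2^se^{\sigma/m}.$$

Now use $\Pr\{X>0\}\ge(\mathbb EX)^2/\mathbb EX^2$ and $e(4e)^{1/m}<7$. The result is $\mathrm{Sig}_{\mathbf D}(K)\ge(L/\sigma)^s(p/7)^\sigma$.

For $K\ge K_*$, let $\beta$ be the number of complete blocks in the support. With $\rho$ fixed and $L\to\infty$,

$$\mathbb E\beta=(1+o(1))\,(K/K_*)^m\,\sigma/m.$$

The events that different blocks are complete are negatively correlated, so $\operatorname{Var}\beta\le\mathbb E\beta$. By (9), the support is dependent once $\beta\ge\sigma/m+m$. Chebyshev's inequality gives the second part of the next theorem.

**Theorem 4 (Construction).** *Let $N<L<2N$ and $m\le\sigma\le N$. There is a real $N\times L$ unit-norm tight frame $\mathbf D$ of Spark exactly $\sigma$ with the following properties.*

1. *For $\sigma\le K\le K_*$,*
$$\mathrm{Sig}_{\mathbf D}(K)\ge\Big(\frac L\sigma\Big)^{\lfloor\sigma/m\rfloor}\Big(\frac K{7L}\Big)^\sigma.$$
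2. *For fixed $\rho$ and $L\to\infty$, $\mathrm{Sig}_{\mathbf D}(K)\to1$ if $K/K_*\to\infty$. If also $\sigma\to\infty$, it suffices that $K\ge(1+\varepsilon)K_*$ for a fixed $\varepsilon>0$.*

Theorems 3 and 4 prove the table in Section 1.3 and the bounds (2).

### 3.4 Part 3: Sharper Results

#### 3.4.1 Fixed Spark

When $m$ does not divide $\sigma$, the two theorems agree on the order of the threshold but differ below it. We close this gap for fixed $\sigma$.

Put $\sigma'=m\lceil\sigma/m\rceil$ and $p=K/L$. The Appendix shows that $C_w=O(L^{\lfloor w/m\rfloor})$ for fixed $w$. So circuits of size $\sigma\le w<\sigma'$ contribute $O(L^{\lfloor\sigma/m\rfloor}p^\sigma)$ to the signature. By (8), with $\sigma'$ in place of $\sigma$, larger circuits contribute $O((Lp^m)^{\sigma'/m})$. Theorem 4 attains the first order with Spark $\sigma$, and the second with Spark $\sigma'$.

**Theorem 5 (Fixed Spark).** *Fix $\rho=L/N\in(1,2)$ and $\sigma\ge m$. For large $L$, and uniformly in $m\lceil\sigma/m\rceil\le K\le K_*$, the largest signature of a unit-norm tight frame of Spark at least $\sigma$ is*

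$$\Theta\Big(L^{\lfloor\sigma/m\rfloor}p^{\sigma}+(Lp^m)^{\lceil\sigma/m\rceil}\Big),\qquad p=K/L.$$

#### 3.4.2 Growing Spark

Fix $\rho$ and $0<\varepsilon<1$, and let $\sigma\to\infty$ with $\sigma=o(L)$. Let $\mathbf D$ satisfy (3) and have Spark at least $\sigma$. Define

$$c=\Big(\frac{\eta^{1/k}(k+\eta)}{m}\Big)^{1/m},\qquad\theta=\frac\varepsilon2,\qquad p=(1-\theta)\frac{cK_*}L,\qquad\mu=\frac{\eta^{-1/k}Lp^m}{k+\eta}.$$

Then $p\to0$ and $m\mu=(1-\theta)^m\sigma\to\infty$. We show that, with probability tending to one, fewer than $\sigma$ atoms of $S_p$ lie in circuits of $S_p$. Here no atoms are prescribed, so $w=0$. We generate $S_p$ by drawing $S=S_q$ with $q=p/\theta$, and then keeping each atom with probability $\theta$.

*The first stage.* Theorem 1 gives $\mathbb E\nu(S)\le\mu\theta^{-m}$. The difference $\nu(S+e)-\nu(S-e)$ is the indicator that $e\in\operatorname{span}(S-e)$. It increases with $S$, so $f_0$ is convex. By (F3),

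$$\operatorname{Var}\nu(S)\le qf_0'(q)\le f_0(2q)=O(\mu).$$

Next, (6) says that $(x^{-a_{j+1}}f_j(x))'\ge-a_jx^{-a_{j+1}-1}f_{j+1}(x)$. Start from $f_J=0$, integrate up to $x=1$, and use $f_j(1)\le L$. Downward induction gives $f_j(x)=O(Lx^{a_{j+1}})$. In particular, $\mathbb E\psi_1(S)=O(Lq^{m+k})=o(\mu)$. Thus, with probability tending to one,

$$\nu(S)\le(1+o(1))\mu\theta^{-m},\qquad\psi_1(S)=o(\mu).\tag{10}$$

*A partition.* Fix $S$ satisfying (10). View its atoms as coordinate functionals on the null space of $\mathbf D_S$. A set $B$ of these functionals has rank $\nu(S)-\nu(S\setminus B)$. By (F2), there are $m$ disjoint independent sets of functionals with total size $m\nu(S)-\psi_1(S)$. Each has size at most $\nu(S)$, and hence at least $\nu(S)-\psi_1(S)$. Extending them arbitrarily gives a partition $S=B_1\cup\dots\cup B_m$ with

$$\nu(S\setminus B_i)\le\psi_1(S)\qquad\text{for all }i.\tag{11}$$

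*The second stage.* Fix $i$. Reveal the deletions one part at a time, leaving $B_i$ for last. Deleting an atom restricts the current null space to the kernel of its functional.

Suppose this space has dimension $x$ when we reach a part. By (11), the part contains at least $x-\psi_1(S)$ functionals that are independent on it. The new dimension is therefore stochastically at most $\mathrm{Binomial}(x,\theta)+\psi_1(S)$. By (10) and Chebyshev's inequality, the dimension after $m-1$ parts is at most $(1+o(1))\mu/\theta$, with probability tending to one.

Now reveal $B_i$ one atom at a time. Call an atom *live* if its functional is non-zero on the current null space. Each live atom is deleted with probability $1-\theta$, and each such deletion lowers the dimension by one. Starting from dimension $x$, the number of live atoms kept is thus dominated by a sum of $x$ independent geometric variables of mean $\theta/(1-\theta)$. So it is at most $(1+o(1))\mu/(1-\theta)$, with probability tending to one.

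Every atom of $B_i$ that lies in a circuit of $S_p$ is live and kept. Summing over the $m$ choices of $i$, the union of all circuits of $S_p$ has size at most

$$(1+o(1))\frac{m\mu}{1-\theta}=(1+o(1))(1-\theta)^k\sigma<\sigma.$$

Hence $S_p$ contains no circuit. Finally, $|S_p|\ge(1-\varepsilon)cK_*$ with probability tending to one, and the signature is monotone. Together with Theorem 4, this proves the following.

**Theorem 6 (Growing Spark).** *Fix $\rho=L/N\in(1,2)$ and $\varepsilon>0$. Let $\sigma\to\infty$ with $\sigma=o(L)$.*

1. *If $K\le(1-\varepsilon)cK_*$, then $\mathrm{Sig}_{\mathbf D}(K)\to0$ uniformly over unit-norm tight frames of Spark at least $\sigma$.*
2. *If $K\ge(1+\varepsilon)K_*$, then $\mathrm{Sig}_{\mathbf D}(K)\to1$ for the frames of Theorem 4.*

*At $\rho=3/2,4/3,5/4,\dots$ we have $c=1$, so the worst-case threshold is $(1+o(1))K_*$.*

### 3.5 Relation to the Examples

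The first example is the frame of Theorem 4 with $\sigma=m=3$. A support containing two atoms from one plane has an equally sparse alternative, and this happens at $K\approx L^{1/2}$, well below $K_*$. So the factor $L/K$ in Theorem 3 cannot be dropped in general.

The second example shows why the constants must deteriorate just below a jump. A single copy has $L=2h$, $k=2$ and $\eta=2/(h-1)$. It has $\binom h2$ circuits of size four, and Theorem 2 allows $O(\eta^{-2/3}L^{4/3})=O(h^2)$. For $k=2$, therefore, the power of $\eta$ in Theorem 2 is optimal.

## 4 Relation to Erasure Codes and Networks

Theorems 1, 2 and 7, and the first part of Theorem 3, use only the rank axioms and (3). They hold for matrices over any field, and for all matroids satisfying (3).

If $\mathbf D$ is a parity-check matrix, its Spark is the minimum distance of the code. Its signature is the fraction of $K$-erasure patterns that cannot be corrected. A code of rate $1/(k+\eta)$ with a transitive symmetry group satisfies (3). Indeed, the largest maximizer of $(k+\eta)\nu(A)-|A|$ is invariant, so it is $\emptyset$ or $E$, and the maximum is zero. Thus every cyclic code of rate $1/(k+\eta)<1/2$ and distance $\sigma$ corrects all but a fraction $2^{-\sigma}$ of the patterns of $\lfloor K_*/(16\lambda)\rfloor$ erasures.

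For a connected graph on $n$ vertices, let $\nu(A)$ be the number of additional components created by deleting the edges in $A$. Then (3) says that the graph has strength at least $k+\eta$. If edges fail independently with probability $p$, Theorem 1 bounds the expected number of components by $1+\eta^{-1/k}(n-1)p^{k+1}$.

## 5 Conclusions

For unit-norm tight frames of fixed redundancy below two, a random representation is likely to be a sparsest one up to cardinality of order $L^{1-1/m}\sigma^{1/m}$. Tightness and the Spark together cannot guarantee more. The exponent depends on the redundancy only through the integer $m=\lceil L/(L-N)\rceil$.

Two questions remain open. Between the jumps, Theorem 6 places the leading constant in $[c,1]$, and we do not know whether it is always one. For equally sparse alternatives we obtain the order of the threshold when $\sigma\ge\log_2L$, but not for bounded Spark.

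## Appendix – Circuits of a Fixed Size

**Theorem 7 (Exact exponent).** *Fix $\rho\in(1,2)$ and $w$. Every dictionary satisfying (3) has $O(L^{\lfloor w/m\rfloor})$ circuits of size $w$.*

For $w\ge m$, the frames of Theorem 4 with $\sigma=w$ attain this order.

*Proof.* Put $R=1/(k+\eta)$, so that $kR<1$. Call a set *cyclic* if each of its vectors lies in the span of the others. Circuits are cyclic, and so is the empty set. Let $M_w(L,t)$ be the largest number of cyclic sets of size at most $w$ in a system of at most $L$ vectors satisfying $\nu(A)\le R|A|+t$ for all $A$. We prove by induction on $w$ that $M_w(L,t)=O(L^{\lfloor w/m\rfloor})$ for every fixed $t\ge0$.

Call $T$ a *circuit over $X$* if it is disjoint from $X$ and minimally dependent modulo $\operatorname{span}X$. Let $H(X)$ be the union of $X$ and all circuits over $X$ of size at most $k$. Add these circuits to $X$ one at a time. Each one that is not already covered adds at most $k$ vectors and raises the nullity. Hence $(|H(X)|-|X|)/k\le R|H(X)|+t$, that is,

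$$|H(X)|\le\frac{|X|+kt}{1-kR}.\tag{A-1}$$

For $w\le k$, every cyclic set of size at most $w$ lies in $H(\emptyset)$, whose size is bounded. This starts the induction.

Let $w\ge m$ and $q=(1-kR)/(12w)$. Form sets $\emptyset=X_0\subseteq\dots\subseteq X_w$ by adding each remaining vector independently with probability $q$ at each step. Call $T$ *stable* if $|T|\le w$ and, for some $i$, it is a circuit over both $X_i$ and $X_{i+1}$.

*There are few stable sets.* Condition on $X_i$ and fix $e\notin X_i$. For a circuit $T\ni e$ over $X_i$ with $|T|\le w$, consider the event

$$T-e\subseteq X_{i+1}\quad\text{and}\quad T\text{ is a circuit over }X_{i+1}\setminus T.$$

These events are disjoint. Indeed, suppose they hold for $T\ne T'$, and take $x\in T\setminus T'$. The event for $T'$ puts $e$ in the span of $X_{i+1}\setminus\{x,e\}$, while the event for $T$ excludes this.

The two conditions in each event are independent, and the first has probability at least $q^w$. So the expected number of these $T$ that remain circuits over $X_{i+1}$ is at most $q^{-w}$. Summing over $i$ and $e$, the expected number of stable sets is at most $wq^{-w}L$.

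By Markov's inequality, we can fix an outcome with at most $3wq^{-w}L$ stable sets and with $|X_w|\le3wqL$. By (A-1), $|H(X_w)|\le L/2$ for large $L$.

*A cyclic set $Z\not\subseteq H(X_w)$ of size at most $w$ contains a stable set of size at least $m$.* Take $e\in Z\setminus H(X_w)$. Let $\tau_i$ be the smallest size of a set $T$ with $e\in T\subseteq Z$ and $e\in\operatorname{span}(X_i\cup(T-e))$. Any minimizer is a circuit over $X_i$. Since $e\notin H(X_w)$,

$$w\ge\tau_0\ge\dots\ge\tau_w\ge m.$$

So $\tau_i=\tau_{i+1}$ for some $i$. A minimizer for $i$ is then also a minimizer for $i+1$, and it is the required stable set.

*The recursion.* If $T\subseteq Z$ is such a stable set, then $Z\setminus T$ has size at most $w-m$ and is cyclic modulo $\operatorname{span}T$. The quotient system satisfies our hypothesis with $t+w$ in place of $t$. Therefore

$$M_w(L,t)\le M_w(L/2,t)+3wq^{-w}L\cdot M_{w-m}(L,t+w)+O(1).$$

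By induction, the middle term is $O(L^{\lfloor w/m\rfloor})$. This exponent is at least one, so iterating over $L,L/2,L/4,\dots$ gives a geometric sum of the same order. Taking $t=0$ proves the theorem. ∎
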